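# Randomized Momentum Keeps Its Square-Root Speedup Under Bursty Sparse Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everett and Paquette (2026) showed that when a vocabulary with frequency imbalance $\kappa$ shares one learning rate, momentum cuts the large-batch training time from order $\kappa$ to order $\sqrt\kappa$. Their tokens arrive at constant rates, whereas words in text arrive in bursts. We let the rates vary arbitrarily, and even vanish for long stretches, provided that each token's peak rate is within a constant factor of its average. We construct a randomized momentum method that reduces the risk by a constant factor in $\tilde O(\sqrt\kappa)+O(d/(Bp_{\min}))$ steps on every such stream. Here $d$ is the embedding dimension, $B$ the batch size and $p_{\min}$ the smallest frequency. The method uses one gradient per step and scalar coefficients shared by all tokens. Among linear methods of this kind it is optimal up to logarithms, even at constant rates. In contrast, heavy ball needs order $\kappa$ steps. If the input covariances also fluctuate, which our method tolerates, every deterministic linear method needs a power of $\kappa$ larger than one half.

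## 1 Introduction

The rows of an embedding layer receive gradients at very different rates. Everett and Paquette (2026) model this by a least squares vocabulary, in which the ratio $\kappa$ of the largest to the smallest token frequency is a condition number. They prove that heavy-ball momentum multiplies the critical batch size by about $\sqrt\kappa$.

Their analysis draws every batch from the same distribution. Word frequencies, however, depend on the document and the topic (Church and Gale, 1995), and training data may come from several corpora in turn. This matters for momentum. A remark in their Appendix B shows that alternating between two stable curvatures can make heavy ball diverge. It leaves open whether the speedup is lost only for heavy ball or for every method.

We show that the speedup extends to any order of arrivals with a bounded ratio of peak to average frequency.

- Our main result (Theorem 2) is a randomized method whose decay time on every such stream matches the constant-rate optimum up to a polylogarithmic factor. The batch-dependent term is optimal up to a constant.
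- For heavy ball, frequency fluctuations of relative size $\delta$ force $\eta\le 2/(\delta p_{\max})$ at every momentum parameter. This leaves only a constant-factor gain over SGD (Proposition 1).
- Neither deterministic linear methods nor random learning-rate schedules can reach $\sqrt\kappa$ (Proposition 3). The construction therefore needs both its randomness and its memory.

## 2 Related Work

**Critical batch size.** We use the definition of McCandlish et al. (2018), as adapted by Everett and Paquette (2026). Momentum also raises the critical batch size in dense regression (Lee et al., 2022; Morwani et al., 2026; Wang et al., 2026). These works keep the sampling distribution fixed.

**Changing curvature.** On arbitrarily varying networks, the cost of consensus is linear in the condition number (Kovalev et al., 2021). Acceleration returns when the network changes slowly (Dvinskikh et al., 2026). We place no limit on the speed of change, and use instead that the rows of a vocabulary decouple. Our lower bounds for restricted classes adapt the classical argument for complex spectra (Eiermann and Niethammer, 1983; Azizian et al., 2020). Vasin and Gasnikov (2026) apply potential theory to the related problem of relative gradient errors.

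**Random step sizes.** The closest positive result is that of Altschuler and Parrilo (2024), building on Kalousek (2017). Inverse step sizes drawn from the arcsine law accelerate gradient descent almost surely on separable convex functions, although the curvature changes along the path. Their result concerns typical trajectories with commuting Hessians. We bound the expected risk, with minibatch noise and noncommuting Hessians. Proposition 3(iii) shows that no distribution of step sizes achieves this.

**Tools.** Functions of time-ordered operators go back to Feynman (1951), and their construction by the Paley–Wiener theorem to Anderson (1969) and Jefferies and Johnson (2001). Repairing long steps by many shorter ones is a familiar device (Kelner et al., 2022). We combine these ideas with an estimator of a time-ordered polynomial that uses one gradient per step and has polynomial variance.

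## 3 Linear Methods Under Bursty Updates

**Vocabulary model.** Token $j$ has a nominal frequency $p_j\in[p_{\min},p_{\max}]$ and a row $\theta_j\in\mathbb R^d$ of the parameter matrix $\Theta$. We assume $\kappa:=p_{\max}/p_{\min}\ge2$ and $p_{\max}\le\frac12$.

At step $k$ we draw $B$ fresh independent samples. A sample has token $j$ with probability $p_{j,k}$, input $x\sim\mathcal N(0,\Sigma_{j,k})$, and loss $\frac12\langle x,\theta_j-\theta_{\star,j}\rangle^2$. We write $e_j=\theta_j-\theta_{\star,j}$. Labels are noiseless, since the decay rates that define the critical batch size do not involve label noise.

**Bursty streams.** A *stream* of length $T$ is a choice of all the $p_{j,k}$ and $\Sigma_{j,k}$ for $0\le k<T$. It is fixed before training and unknown to the optimizer. For $r\ge1$, it is *$r$-bursty* if, for all $j$ and $k$,

$$
p_{j,k}\le rp_j,\qquad \frac1T\sum_{k<T}p_{j,k}\ge \frac{p_j}r,\qquad r^{-1}I\preceq\Sigma_{j,k}\preceq rI .
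$$

The case $r=1$ is the model of Everett and Paquette. For another example, take $r$ equally long corpora with arbitrary token distributions, and interleave their batches in any order. The result is $r$-bursty for the pooled frequencies.

**Linear methods.** A *linear method* evaluates the minibatch gradient $G_k$ at

$$
\Theta_k=\Theta_0-\sum_{l<k}h_{kl}G_l
$$

and returns $\Theta_T$. The real scalars $h_{kl}$ may depend on $T,B,d,r,p_{\min},p_{\max}$, but not on the token or the data. The class includes heavy ball, Nesterov's method, multiple buffers, schedules and averaging. A *randomized* method draws the array $(h_{kl})$ at random before training.

**Decay time.** Let $\mathcal R_T$ be the supremum of $\mathbb E|e_{j,T}|^2/|e_{j,0}|^2$ over vocabularies, $r$-bursty streams, tokens and initial errors. Put $\Lambda:=\liminf_T(-T^{-1}\ln\mathcal R_T)$. The *decay time* is $S:=1/\Lambda$, with $S=\infty$ if $\Lambda\le0$.

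## 4 Main Results

We state the results and describe the construction here. The proofs are in the appendix. Throughout, $\delta:=1-1/r$.

### 4.1 Stability: a third ceiling

Heavy ball uses $m_{k+1}=\beta m_k+(1-\beta)G_k$ and $\Theta_{k+1}=\Theta_k-\eta m_{k+1}$, with $m_0=0$. At constant rates its learning rate has a noise ceiling and a curvature ceiling, and the speedup comes from raising the second as $\beta\to1$. Bursts add a ceiling that does not move.

**Proposition 1 (Heavy ball).** *Let $r>1$, $\eta>0$ and $\beta\in[0,1)$. If heavy ball has a finite decay time, then $\eta p_{\max}\le2/\delta$. Consequently, at every batch size,*

$$
S\ge\frac{\delta\kappa}8-\frac12 .
$$

*Streams with $\Sigma_{j,k}=I$ suffice.*

The mechanism is parametric resonance: a fluctuating frequency pumps the oscillation of its row.

### 4.2 The speedup on every bursty stream

**Theorem 2.** *For every $r\ge1$ there are constants $C$ and $\gamma=O(\log 2r)$, depending only on $r$, with the following property. For all $d,B,p_{\min},p_{\max}$ and $T$, there is a randomized linear method with*

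$$
\mathcal R_T\le e^{-\lfloor T/S_0\rfloor},\qquad
S_0=C\left(\sqrt\kappa\,(1+\ln\kappa)^{\gamma}+\frac d{Bp_{\min}}\right).
$$

The theorem assumes no mixing or stationarity, and the average frequency is taken over the whole run. By conditioning, it also covers random $r$-bursty streams that are independent of the optimizer's coins.

### 4.3 A moving average of the curvature

Suppose first that a row has scalar curvature $a(t)\in[0,1]$. Let $s$ be its moving average, defined by $\dot s=a-s$ and $s(0)=0$. We would like to multiply the error $e$ by $Q(s)$, for a rapidly decaying polynomial $Q$ of degree $n$. The result would depend on the arrivals only through an average, leaving no oscillation to pump.

The optimizer does not know $s$. However, for any polynomial $f$,

$$
\frac d{dt}f(s)e=a\,f'(s)e-s f'(s)e .
$$

If we store $f(s)e$ for a basis of polynomials, the first term is a combination of gradients and the second is a combination of stored vectors. We therefore keep $n+1$ copies of the parameters, one per Chebyshev polynomial.

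Only one copy can be queried at each step. Choosing it at random makes all copies see the same stream in expectation. In the Chebyshev basis, the resulting variance is only polynomial in $n$.

We call this procedure a *block*. For a chosen scale $b$, it contracts tokens with curvature between about $b/n^2$ and $b$, in $\mathrm{poly}(n)$ large-batch steps. It may amplify a token of curvature $u>b$, but only by $(4u/b)^n$.

### 4.4 Repairing the frequent tokens

The damage done by a block depends on its degree and not on its duration. It can be repaired by $O(n)$ blocks that act on more frequent tokens. Thus a factor $n^2$ in frequency costs a factor $O(n)$ in the number of blocks, which is the accelerated tradeoff.

Blocks for rarer tokens are run less often, so they can afford to be long and of high degree. We also lower the degree near $p_{\min}$, to keep the sample cost optimal. With this choice, the constant in $O(n)$ compounds only $O(\log\log\kappa)$ times. Finally, we place the blocks at random times, so that a token cannot avoid those meant for it.

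## 5 Benefits of Randomization

Define

$$
\vartheta:=\frac{\pi}{2(\pi-\arcsin\delta)} .
$$

This exponent exceeds $\frac12$ for every $r>1$ and tends to $1$ as $r\to\infty$.

**Proposition 3 (Lower bounds).**

1. *(i) Every randomized linear method satisfies, even at constant rates,*
$$
S\ge\max\left\{\frac{\sqrt\kappa-1}4,\ \frac{d+1}{Bp_{\min}}\right\}.
$$
2. *(ii) If $d\ge2$, every deterministic linear method has $S\ge(\kappa^\vartheta-1)/4$.*
3. *(iii) SGD with any data-independent random sequence of learning rates has $S\ge(\kappa^\vartheta-1)/4$. Streams with $\Sigma_{j,k}=I$ suffice.*

For a class of methods, let $S_{\min}$ and $E_{\min}$ be the infima of $S$ and $BS$ over methods and batch sizes. The critical batch size is $B_{\rm crit}:=E_{\min}/S_{\min}$.

**Corollary 4 (Critical batch size).** *Fix $r>1$ and let $d\ge2$. Every class below has $E_{\min}=\Theta(d/p_{\min})$. For large $\kappa$, with constants depending only on $r$:*

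| Class | $S_{\min}$ | $B_{\rm crit}$ in units of $d/p_{\max}$ |
|---|---|---|
| Heavy ball, including SGD | $\Theta(\kappa)$ | $\Theta(1)$ |
| Random learning-rate schedules | $\Omega(\kappa^\vartheta)$ | $O(\kappa^{1-\vartheta})$ |
| Deterministic linear methods | $\Omega(\kappa^\vartheta)$ | $O(\kappa^{1-\vartheta})$ |
| Randomized linear methods | $\tilde\Theta(\sqrt\kappa)$ | $\tilde\Theta(\sqrt\kappa)$ |

The last row agrees, up to logarithms, with what Everett and Paquette obtain for heavy ball at constant rates.

## 6 Discussion and Limitations

Theorem 2 determines an exponent and does not supply a practical optimizer. Its constants, including $\gamma$, are very large. Intermediate errors can also be large, and we control neither a label-noise floor nor rounding errors. The stream must be independent of the optimizer's coins, so curvature changes caused by the iterates themselves are not covered.

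Per-token learning rates can remove the imbalance when the rows are known. A linear method commutes with rotations of the whole parameter space, so Theorem 2 also holds when the token subspaces are hidden in an unknown basis. The proof does require these subspaces to stay fixed.

## 7 Conclusions and Future Work

The square-root gain in critical batch size survives bounded burstiness, although heavy ball does not attain it. We do not know whether the logarithmic factor is necessary, or whether the result extends to rows coupled by a softmax. Proposition 3(ii) uses changing covariances, so the best deterministic exponent when only the frequencies change is also open.

## References

- Altschuler, J. and Parrilo, P. (2024). Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv preprint.
- Anderson, R. (1969). The Weyl functional calculus. *J. Funct. Anal.*
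- Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S. and Gidel, G. (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*.
- Church, K. and Gale, W. (1995). Poisson mixtures. *Natural Language Engineering*.
- Dvinskikh, D. et al. (2026). Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.
- Eiermann, M. and Niethammer, W. (1983). On the construction of semiiterative methods. *SIAM J. Numer. Anal.*
- Everett, K. and Paquette, E. (2026). Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961.
- Feynman, R. (1951). An operator calculus having applications in quantum electrodynamics. *Phys. Rev.*
- Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Jefferies, B. and Johnson, G. (2001). Feynman's operational calculi for noncommuting operators: definitions and elementary properties. *Russ. J. Math. Phys.*
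- Kalousek, Z. (2017). Steepest descent method with random step lengths. *Found. Comput. Math.*
- Kelner, J. et al. (2022). Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT*.
- Kovalev, D., Gasanov, E., Gasnikov, A. and Richtárik, P. (2021). Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*.
- Lee, K., Cheng, A., Paquette, E. and Paquette, C. (2022). Trajectory of mini-batch momentum: batch size saturation and convergence in high dimensions. *NeurIPS*.
- McCandlish, S. et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Morwani, D., Meterez, A., Nair, P. and Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Vasin, A. and Gasnikov, A. (2026). Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.
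- Wang, J.-N. et al. (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.

# Appendix

Appendix A reduces the model to two moment bounds. Appendix B analyzes the ideal flow of Section 4.3, and Appendix C compares one randomized block with it. Appendix D assembles the blocks and proves Theorem 2. Appendix E proves the remaining statements.

## A The reduction to one row

Fix a token $j$. At a point where its error is $e$, its gradient at step $k$ is $\hat A_ke$. Here $\hat A_k$ is $B^{-1}$ times the sum of $xx^\top$ over the samples carrying that token. These matrices are independent, with means $A_k=p_{j,k}\Sigma_{j,k}$. Put

$$
K:=r^2,\qquad a_k:=rp_{j,k},\qquad u:=Kp_j,\qquad \sigma:=r(d+2)/B .
$$

For $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq rI$, we have $\mathbb E|x|^2xx^\top=(\operatorname{tr}\Sigma)\Sigma+2\Sigma^2\preceq r^2(d+2)I$. Hence

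$$
K^{-1}a_kI\preceq A_k\preceq a_kI,\qquad \mathbb E\hat A_k^2\preceq a_k(a_k+\sigma)I. \tag{1}
$$

The conditions on the frequencies become

$$
0\le a_k\le u,\qquad \sum_{k<T}a_k\ge uT/K. \tag{2}
$$

The upper bound uses only independence, (1) and (2).

## B The time-ordered flow

This section shows that the scalar picture of Section 4.3 survives for noncommuting curvatures, at the cost of one derivative. We write $\|f\|_J$ for the supremum of $|f|$ on $J$.

**The Chebyshev basis.** Let $\mathsf T_i$ be the Chebyshev polynomials. Put $\tau_i(s):=\mathsf T_i(1-2s)$ for $0\le i\le n$, and $\tau:=(\tau_0,\dots,\tau_n)^\top$. Then $\tau(0)=\mathbf 1$, and on $[0,1]$ we have $|\tau_i|\le1$ and $|\tau_i'|\le2n^2$. Define matrices $D$ and $H$ by

$$
\tau'(s)=D\tau(s),\qquad s\tau'(s)=H\tau(s).
$$

Then $D$ is strictly lower triangular, $H$ is lower triangular, and $H\mathbf 1=0$.

The $\tau_i$ are orthogonal for the arcsine probability measure $\varpi$ on $[0,1]$, with squared norms $1$ or $\frac12$. Every entry of $D$ and $H$ is therefore at most $4n^2$ in absolute value. With $\Gamma:=8n^2(n+1)$, this gives

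$$
\|D\|,\ \|H\|\le\Gamma/2,\qquad |D\mathbf 1|=|\tau'(0)|\le\Gamma .
$$

**The flow.** Let $A(t)$ be symmetric and piecewise constant on $[0,1]$, with $K^{-1}a(t)I\preceq A(t)\preceq a(t)I$ and $0\le a(t)\le1$. Let $U(t,t_0)$ be the propagator of

$$
\dot{\mathbf e}=(D\otimes A(t)-H\otimes I)\,\mathbf e. \tag{3}
$$

**Lemma B.1 (Functional calculus).** *Fix $0\le t_0\le t\le1$ and $x\in[0,1]$. Put*

$$
\alpha:=\int_{t_0}^te^{v-t}a(v)\,dv,\qquad \mathcal I:=xe^{t_0-t}+[\alpha/K,\alpha]\subset[0,1].
$$

*There is a matrix-valued distribution $\nu$ supported in $\mathcal I$ such that:*

- *(a) $U(t,t_0)$ maps $\tau(x)\otimes e$ to $(\nu(\tau_i)e)_{i\le n}$.*
- *(b) $\|\nu(e^{ws})\|\le\max_{s\in\mathcal I}e^{s\operatorname{Re}w}$ for all $w\in\mathbb C$.*
- *(c) If $J\supset\mathcal I$ is a compact interval of positive length and $f$ is real and smooth near $J$, then*
$$
\|\nu(f)\|\le2\|f\|_J+|J|\,\|f'\|_J .
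$$

*Moreover, $\|U(t,t_0)\|\le\Gamma$.*

For scalar curvature, $\nu$ is the point mass at the moving average.

*Proof.* We construct $\nu$ from its Laplace transform. For $z\in\mathbb C$, solve

$$
\partial_tV(t,z)=ze^tA(t)V(t,z),\qquad V(t_0,z)=\exp(zxe^{t_0})I,
$$

and put $\Phi_t(w):=V(t,we^{-t})$. This function is entire in $w$. Since $A(t)$ is Hermitian, every vector $y$ satisfies

$$
\partial_t|Vy|^2=2e^t(\operatorname{Re}z)\langle Vy,A(t)Vy\rangle .
$$

Integrating gives $\|\Phi_t(w)\|\le\max_{s\in\mathcal I}e^{s\operatorname{Re}w}$.

By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), an entire function with this bound has the form $w\mapsto\nu(e^{ws})$, for a distribution $\nu$ supported in $\mathcal I$. Applying this to each entry defines $\nu=\nu_t$ and proves (b).

Next, $\partial_t\Phi=wA\Phi-w\,\partial_w\Phi$ and $\Phi_{t_0}(w)=e^{wx}I$. Comparing Taylor coefficients in $w$ gives, for every polynomial $f$,

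$$
\partial_t\nu_t(f)=A(t)\nu_t(f')-\nu_t(sf'),\qquad \nu_{t_0}(f)=f(x)I .
$$

Taking $f=\tau_i$ proves (a).

For (c), let $\ell=|J|$, and let $g$ be smooth, compactly supported and equal to $f$ near $J$. Since $\|\Phi_t(i\xi)\|\le1$ for real $\xi$, Fourier inversion, Cauchy–Schwarz and Plancherel give

$$
\|\nu(f)\|^2\le\Big(\frac1{2\pi}\int|\hat g|\Big)^2\le\frac1{2\ell}\int\big(g^2+\ell^2g'^2\big).
$$

Let $g$ converge in the Sobolev norm on the right to the continuous extension of $f|_J$ that decays like $e^{-\operatorname{dist}(s,J)/\ell}$ on each side. Each tail contributes at most $\ell\|f\|_J^2$ to the integral. Thus $\|\nu(f)\|^2\le\frac32\|f\|_J^2+\frac12\ell^2\|f'\|_J^2$, which implies (c).

Finally, by orthogonality, the $l$th coordinate vector of $\mathbb R^{n+1}$ is $1$ or $2$ times $\int\tau_l(x)\tau(x)\,d\varpi(x)$. By (a), and (c) with $J=[0,1]$, every $d\times d$ block of $U$ has norm at most $2(2+2n^2)\le8n^2$. Hence $\|U\|\le\Gamma$. ∎

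## C One randomized block

This section defines a block with scale $b>0$, ratio $R\ge1$ and length $M$, and bounds its effect on every token.

**The polynomial.** Put $\omega:=3KR$, $m:=\lceil15K\sqrt R\,\rceil$ and $n:=2m$. Define

$$
q(s):=\frac{1-\tau_m(s)}{2m^2s},\qquad q_0:=q(-1/\omega),\qquad
Q(s):=\frac{1+\omega s\,q(s)^2/q_0^2}{1+\omega s}.
$$

Both $q$ and $Q$ are polynomials, with $\deg Q\le n$ and $Q(0)=1$. Since $|\tau_m|\le1$ and $|(sq)'|\le1$ on $[0,1]$, we have there

$$
0\le q\le1,\qquad sq\le m^{-2},\qquad |sq'|\le2. \tag{4}
$$

The Taylor coefficients of $\mathsf T_m$ at $1$ are nonnegative, with $\mathsf T_m'(1)=m^2$ and $\mathsf T_m''(1)=m^2(m^2-1)/3$. Therefore

$$
q_0\ge1+\frac{m^2-1}{3\omega}\ge\frac{m^2}{4\omega}\ge18K .
$$

In particular $0<Q\le1$ on $[0,1]$. Write $Q=\sum_ic_i\tau_i$. Then $\sum_ic_i=1$, and orthogonality gives $\sum_ic_i^2\le2$.

**The algorithm.** Let $h:=1/M$. Initialize copies $\Theta^0,\dots,\Theta^n$ at the current parameter. At each of $M$ consecutive steps, draw $l$ uniformly from $\{0,\dots,n\}$ and compute the minibatch gradient $G$ at $\Theta^l$. Then update all copies simultaneously:

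$$
\Theta^i\leftarrow\Theta^i-h\sum_{i'}H_{ii'}\Theta^{i'}+\frac{h(n+1)}b\,D_{il}\,G. \tag{5}
$$

Return $\sum_ic_i\Theta^i$. Since $H\mathbf 1=0$ and $\sum_ic_i=1$, this is a randomized linear method.

**Proposition C.1 (Contraction and damage).** *Assume (1) and $M\ge12\Gamma^9(1+\sigma/b)$. Let $e$ and $e^+$ be the errors of a row before and after the block, and let $\bar a$ be the average of $a_k$ over the block.*

- *(a) If every $a_k\le b$, then $\mathbb E|e^+|^2\le(1+R\bar a/b)^{-1}|e|^2$.*
- *(b) If every $a_k\le u$, where $u>b$, then $\mathbb E|e^+|^2\le(4u/b)^{2n}|e|^2$.*

*Proof.* We bound the ideal flow, then the discretization error, then the variance. Part (b) follows from (a) by extrapolation.

Dividing $\hat A_k$, $a_k$, $u$ and $\sigma$ by $b$, we may take $b=1$. We also take $|e|=1$. In (a), the case $\bar a=0$ is immediate, because every gradient then vanishes. Otherwise put $y:=R\bar a$ and $w:=\min(y,1)$.

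*Step 1: the ideal flow.* Let $A(t)=A_k$ on $[kh,(k+1)h)$, counting steps from the start of the block. Apply Lemma B.1 with $x=t_0=0$ and $t=1$. The output of the flow (3) is $\nu(Q)e$. Since $\bar a/3\le\alpha\le\bar a$, we have

$$
\mathcal I\subset J:=[\bar a/(3K),\bar a].
$$

On $J$, the quantity $\omega s$ ranges over $[y,3Ky]$. The identity $(1+\omega s)^{-1}=\int_0^\infty e^{-v}e^{-v\omega s}\,dv$ and Lemma B.1(b) give

$$
\big\|\nu\big((1+\omega s)^{-1}\big)\big\|\le(1+y)^{-1}.
$$

Let $f:=Q-(1+\omega s)^{-1}$. By (4) and $\omega\le m^2$, we have $\omega sq\le\min(\omega s,1)$. Also $s(sq^2)'=sq\,(q+2sq')$ has absolute value at most $5sq$. Hence

$$
|f|\le\frac{\min(\omega s,1)}{q_0^2(1+\omega s)},\qquad
|f'|\le\frac{6\min(\omega,1/s)}{q_0^2(1+\omega s)} .
$$

Lemma B.1(c) now gives $\|\nu(f)\|\le24Kw/(q_0^2(1+y))$. Since $q_0\ge18K$,

$$
\|\nu(Q)\|\le\frac{1+w/12}{1+y}. \tag{6}
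$$

*Step 2: the mean.* Stack the errors of the copies into $\mathbf e_k$, and put $\mathcal G_k:=D\otimes A_k-H\otimes I$, so that $\|\mathcal G_k\|\le\Gamma$. The update (5) reads

$$
\mathbf e_{k+1}=(I+h\mathcal G_k)\mathbf e_k+h\xi_k,
$$

where the $\xi_k$ are martingale differences. Define

$$
\Pi_{k,l}:=(I+h\mathcal G_{k-1})\cdots(I+h\mathcal G_l),\qquad
\mathcal E_k:=I+h\mathcal G_k-e^{h\mathcal G_k}.
$$

Since $h\Gamma\le1$, every vector $\mathbf v$ satisfies $|\mathcal E_k\mathbf v|\le h^2\Gamma|\mathcal G_k\mathbf v|$. Telescoping gives

$$
\Pi_{k,l}=U(kh,lh)+\sum_{l\le i<k}U(kh,(i+1)h)\,\mathcal E_i\,\Pi_{i,l}. \tag{7}
$$

It follows that $\max\|\Pi_{k,l}\|\le\Gamma+h\Gamma^3\max\|\Pi_{k,l}\|$, and so $\|\Pi_{k,l}\|\le2\Gamma$.

For rare tokens the discretization error must be proportional to $\bar a$. Let $\mathbf m_k:=\mathbb E\mathbf e_k$, so that $\mathbf m_0=\mathbf 1\otimes e$. Because $H\mathbf 1=0$, we have $|\mathcal G_k\mathbf m_0|\le\Gamma a_k$. Therefore

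$$
|\mathbf m_k-\mathbf m_0|=\Big|h\sum_{l<k}\Pi_{k,l+1}\mathcal G_l\mathbf m_0\Big|\le2\Gamma^2\bar a,
\qquad |\mathcal G_k\mathbf m_k|\le\Gamma a_k+2\Gamma^3\bar a .
$$

Applying (7) to $\mathbf m_0$ gives

$$
|\mathbf m_M-U(1,0)\mathbf m_0|\le3h\Gamma^5\bar a. \tag{8}
$$

*Step 3: the variance.* Each column of $D$ has squared norm at most $16n^4(n+1)$. Averaging over the chosen copy and using (1),

$$
\mathbb E|\xi_k|^2\le16n^4(n+1)^2a_k(1+\sigma)\,\mathbb E|\mathbf e_k|^2
=\tfrac14\Gamma^2a_k(1+\sigma)\,\mathbb E|\mathbf e_k|^2 .
$$

Let $v_*:=\max_{k\le M}\mathbb E|\mathbf e_k-\mathbf m_k|^2$. We have $\mathbf e_k-\mathbf m_k=h\sum_{l<k}\Pi_{k,l+1}\xi_l$, and the terms are orthogonal in $L^2$. Also $|\mathbf m_k|^2\le4\Gamma^2(n+1)\le\Gamma^3/2$. Thus

$$
v_*\le h\Gamma^4(1+\sigma)\bar a\,(\Gamma^3/2+v_*).
$$

The coefficient of $v_*$ on the right is at most $\frac12$, so

$$
v_*\le h\Gamma^7(1+\sigma)\bar a. \tag{9}
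$$

*Step 4: part (a).* Note that $\bar a\le w$ and $1+y\le1+R\le\Gamma$. Combining (6), (8) and (9) with $\sum_ic_i^2\le2$ and the hypothesis on $M$ gives

$$
|\mathbb Ee^+|\le\frac{1+w/3}{1+y},\qquad
\mathbb E|e^+-\mathbb Ee^+|^2\le\frac{w/6}{(1+y)^2}.
$$

Since $(1+w/3)^2+w/6\le1+w\le1+y$, part (a) follows.

*Step 5: part (b).* Replace every $\hat A_k$ by $z\hat A_k$, and call the output $e^+(z)$. Since $D$ is strictly lower triangular and $H$ is lower triangular, the error of copy $i$ is always a polynomial in $z$ of degree at most $i$. So $e^+(z)$ has degree at most $n$, with square-integrable coefficients.

For $0\le z\le1/u$, condition (1) holds with $za_k\le1$ and $z\sigma\le\sigma$. Part (a) then gives $\|e^+(z)\|_{L^2}\le1$.

By Chebyshev's extremal inequality, a real polynomial of degree at most $n$ that is bounded by $1$ on $[0,1/u]$ has absolute value at most $\mathsf T_n(2u-1)\le(4u)^n$ at $1$. Apply this to the $L^2$ inner product of $e^+(z)$ with an arbitrary unit vector. This gives $\|e^+(1)\|_{L^2}\le(4u)^n$. ∎

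## D The schedule and the proof of Theorem 2

This section chooses a list of blocks, bounds its total length, and places copies of it at random times.

**The list.** Let $L:=\lfloor\log_4\kappa\rfloor$. For each level $0\le i\le L$, put

$$
\mu_i:=Kp_{\max}4^{-i},\qquad
\ell_i:=\Big\lfloor\frac{\min(i,L-i)}{54}\Big\rfloor,\qquad
R_i:=4^{\ell_i},\qquad b_i:=R_i\mu_i .
$$

A block of level $i$ has scale $b_i$ and ratio $R_i$, so its degree satisfies $n_i\le32K2^{\ell_i}$. Its length $M_i$ is the smallest power of two allowed by Proposition C.1. Writing $C$ for constants that depend only on $r$,

$$
M_i\le C\,2^{27\ell_i}(1+\sigma/b_i)\le C\,2^{\min(i,L-i)/2}(1+\sigma/\mu_i). \tag{10}
$$

Write $i\to i'$ if $i'-\ell_{i'}>i$, which means that level $i'$ can damage the tokens served by level $i$. Let $\Delta(i)$ be the largest number of arrows in a chain starting at $i$. With $Z:=\lceil10^4K^2\rceil$, the list contains

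$$
N_i:=2^{L-i}Z^{1+\Delta(i)}
$$

blocks of level $i$. Its total length is $M_{\rm tot}:=\sum_iN_iM_i$.

**Lemma D.1 (Length of the list).** *With $\gamma:=110\ln Z$,*

$$
M_{\rm tot}\le C\Big(\sqrt\kappa\,(1+\ln\kappa)^\gamma+\frac d{Bp_{\min}}\Big).
$$

*Proof.* We first show that chains are short. If $i\to i'$, then

$$
i'-i\ge\ell_{i'}+1\ge\frac{\min(i',L-i')+1}{54}.
$$

Along each arrow, therefore, either $i+1$ grows or $L-i+1$ shrinks by a factor of at least $55/54$. The ratio $(i+1)/(L-i+1)$ grows by at least that factor, and it never exceeds $L+1$. Using $L+1\le(i+1)(L-i+1)$,

$$
\Delta(i)\le55\ln\frac{(L+1)(L-i+1)}{i+1}\le110\ln(L-i+1).
$$

So $N_i\le Z\,2^{L-i}(L-i+1)^\gamma$. Together with (10), this gives

$$
M_{\rm tot}\le C\,2^L(L+1)^\gamma\sum_i2^{-i/2}
+C\,\frac{4^L\sigma}{Kp_{\max}}\sum_i2^{-(L-i)/2}(L-i+1)^\gamma .
$$

Both sums are bounded in terms of $r$. Finally, $4^L\le\kappa$ and $\sigma=r(d+2)/B$. ∎

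**The placement.** Let $Y:=\lfloor T/(4KM_{\rm tot})\rfloor$. If $Y=0$, return $\Theta_0$. Otherwise take $Y$ copies of the list, and let $T'$ be the largest multiple of $\max_iM_i$ not exceeding $T$.

Assign times to the blocks in order of nonincreasing length. A block of length $M$ receives a uniformly random free slot of the form $[vM,(v+1)M)\subset[0,T')$, with $v$ an integer. Then run the blocks in chronological order, each from the output of the previous one. Leave the parameters unchanged on unassigned steps.

**Lemma D.2 (Every block sees the token).** *Assume (2) and $Y\ge1$. A free slot always exists. Conditionally on the earlier assignments, the average $\bar a$ of $a_k$ over the next block satisfies $\mathbb E\bar a\ge u/(2K)$.*

*Proof.* All lengths are powers of two, and earlier blocks are at least as long as the current one. The free slots therefore partition the unassigned part of $[0,T')$.

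At most $YM_{\rm tot}+\max_iM_i\le T/(2K)$ steps are already assigned or lie beyond $T'$. By (2), the remaining steps carry a total of at least $uT/K-uT/(2K)$. There are at most $T$ of them, and $\mathbb E\bar a$ is their average. ∎

*Proof of Theorem 2.* We show that the blocks of one level outweigh all the damage done to a given token. Choose $i_*\in\{0,\dots,L\}$ with $\mu_{i_*}/4<u\le\mu_{i_*}$.

Given the placement, different blocks use independent batches and coins. The ratio $\mathbb E|e_T|^2/|e_0|^2$ is then at most the product of the factors in Proposition C.1. There are three kinds of block.

*Level $i_*$.* Here $b_{i_*}\ge u$ and $\bar a\le\mu_{i_*}$, so the factor is

$$
(1+\bar a/\mu_{i_*})^{-1}\le1-\frac{\bar a}{2\mu_{i_*}} .
$$

By Lemma D.2, its expectation given the earlier assignments is at most $1-1/(16K)$.

*Other levels with $i-\ell_i\le i_*$.* Again $b_i\ge u$, so the factor is at most $1$.

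*Levels with $v:=i-\ell_i-i_*\ge1$.* Here $1<u/b_i\le4^v$, so the logarithm of the factor is at most

$$
2n_i(v+1)\ln4\le90K2^{\ell_i}(v+1).
$$

Since $i_*\to i$, we have $\Delta(i)\le\Delta(i_*)-1$, and hence $N_i2^{\ell_i}\le2^{-v}N_{i_*}/Z$. The sequence $i-\ell_i$ is nondecreasing and takes each value at most twice. The total logarithmic damage from one copy of the list is therefore at most

$$
2\cdot90K\,\frac{N_{i_*}}Z\sum_{v\ge1}(v+1)2^{-v}=540K\,\frac{N_{i_*}}Z .
$$

The bounds for the last two kinds do not depend on the placement. Conditioning successively on the assignments, and using $N_{i_*}\ge Z\ge10^4K^2$, we obtain

$$
\frac{\mathbb E|e_T|^2}{|e_0|^2}\le
\exp\Big[-Y\,\frac{N_{i_*}}Z\Big(\frac Z{16K}-540K\Big)\Big]\le e^{-Y}.
$$

The method does not depend on the token or the stream, so $\mathcal R_T\le e^{-Y}$. Lemma D.1 completes the proof. ∎

## E Lower bounds

The assumptions $\kappa\ge2$ and $p_{\max}\le\frac12$ ensure that every $p\in[p_{\min},p_{\max}]$ occurs in some vocabulary. We may multiply that token's frequency at each step by any factor in $[1-\delta,1+\delta]\subset[1/r,r]$. Rescaling the other frequencies by a common factor in the same interval restores the total to one. The resulting stream is $r$-bursty.

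### E.1 Heavy ball

*Proof of Proposition 1.* We compare the area that momentum contracts with the area that the fluctuations add. Give a token the frequencies $p_{\max}(1+\zeta_k)$, with $|\zeta_k|\le\delta$, and put $\lambda:=\eta(1-\beta)p_{\max}$. Its mean error is $x_ke_0$, where

$$
x_{k+1}=\big(1+\beta-\lambda(1+\zeta_k)\big)x_k-\beta x_{k-1},\qquad x_0=x_{-1}=1 .
$$

If the decay time is finite, then $X:=\sup|x_k|$, taken over all $k$ and all such sequences, is finite. Let $\mathcal K\subset[-X,X]^2$ be the closed convex hull of all reachable points $\pm(x_k,x_{k-1})$. Each one-step map $F_\zeta$ sends $\mathcal K$ into itself.

The set $F_0\mathcal K$ has area $\beta|\mathcal K|$. It meets the horizontal line at each height $y\in[-X,X]$ in a nonempty segment. Varying $\zeta$ slides this segment by up to $\lambda\delta|y|$ in both directions. Integrating over $y$ gives

$$
|\mathcal K|\ge\beta|\mathcal K|+2\lambda\delta X^2 .
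$$

Since $|\mathcal K|\le4X^2$, we conclude that $\eta p_{\max}=\lambda/(1-\beta)\le2/\delta$.

Now take a token of constant frequency $p_{\min}$. The characteristic roots of its mean recursion satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=\eta(1-\beta)p_{\min}$. The initial state $(1,1)$ is not an eigenvector, so

$$
\limsup_k|x_k|^{1/k}=\varrho:=\max(|z_1|,|z_2|)<1 .
$$

Moreover,

$$
\frac1{\eta p_{\min}}=\frac1{1-z_1}+\frac1{1-z_2}-1\le\frac2{1-\varrho}.
$$

Hence

$$
S\ge\frac{1}{2\ln(1/\varrho)}\ge\frac1{2(1-\varrho)}-\frac12\ge\frac1{4\eta p_{\min}}-\frac12\ge\frac{\delta\kappa}8-\frac12 . \qquad ∎
$$

### E.2 General linear methods

For fixed coefficients, define the residual polynomials by $P_k(z)=1-z\sum_{l<k}h_{kl}P_l(z)$. The next lemma is the Bernstein–Walsh inequality for a lens.

**Lemma E.1.** *Let $0\le\delta<1$, and let $P$ have degree at most $T$ with $P(0)=1$. There are $p\in[p_{\min},p_{\max}]$ and $z\in\mathbb C$ such that*

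$$
|z-p|\le\delta p,\qquad |P(z)|\ge\Big(\frac{\kappa^\vartheta-1}{\kappa^\vartheta+1}\Big)^T .
$$

*Proof.* Put $\phi:=\arcsin\delta$. Let $\mathcal L$ be the closed lens on which $\big|\arg\frac{z-p_{\min}}{p_{\max}-z}\big|\le\phi$. The function

$$
\psi(z):=\Big(\frac{p_{\min}-z}{p_{\max}-z}\Big)^{\vartheta}
$$

maps its complement in the Riemann sphere conformally onto the right half-plane, with $\psi(\infty)=1$ and $\psi(0)=\kappa^{-\vartheta}$. The function $P\cdot\big(\frac{1-\psi}{1+\psi}\big)^T$ is analytic there, including at infinity. The maximum principle gives a point $z\in\mathcal L$ with the stated bound.

This point has $|\arg z|\le\phi$ and lies in the disc with diameter $[p_{\min},p_{\max}]$. Hence $|z|\ge p_{\min}$ and $|z|^2+|z-p_{\max}|^2\le p_{\max}^2$. If $|z|\le p_{\max}\cos\phi$, take $p=|z|/\cos\phi$ and use the law of cosines. Otherwise take $p=p_{\max}$. In both cases $|z-p|\le p\sin\phi$. ∎

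*Proof of Proposition 3.* For $x>1$, the bound $\mathcal R_T\ge\big(\frac{x-1}{x+1}\big)^{2T}$ for all $T$ implies $S\ge(x-1)/4$. We may assume $\mathcal R_T<\infty$. Then $P_T(p)$ is integrable over the optimizer's coins for every $p\in[p_{\min},p_{\max}]$, so $\mathbb EP_T$ is a well-defined polynomial.

*(i)* At constant frequency $p$ and identity covariance, the mean error is $\mathbb EP_T(p)\,e_0$. Lemma E.1 with $\delta=0$ gives the first bound.

For the second, take $p=p_{\min}$ and condition on the coins. We have $\mathbb E(\hat A_k-pI)^2=vI$, with $v=p(d+2-p)/B$. The matrices $W_k:=I-\frac pv(\hat A_k-pI)$ satisfy

$$
\mathbb EW_k=I,\qquad \mathbb EW_k\hat A_k=0,\qquad \mathbb EW_k^2=(1+p^2/v)I .
$$

Let $y_k:=W_{k-1}\cdots W_0e_0$. For $l<T$,

$$
\mathbb E\langle y_T,\hat A_le_l\rangle=\mathbb E\langle y_l,W_l\hat A_le_l\rangle=0 .
$$

Since $e_T-e_0$ is a linear combination of the gradients, $\mathbb E\langle y_T,e_T\rangle=|e_0|^2$. Cauchy–Schwarz gives $\mathbb E|e_T|^2\ge(1+p^2/v)^{-T}|e_0|^2$. Therefore $S\ge v/p^2\ge(d+1)/(Bp_{\min})$.

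*(ii)* Apply Lemma E.1 to $P_T$, and keep the frequency equal to $p$. Identify the first two coordinates with $\mathbb C$, and start from $e_0=1$.

The vector $(z/p-1)P_k(z)$ is at most $\delta$ times as long as $P_k(z)$. It is therefore the image of $P_k(z)$ under a scaled reflection $\mathcal O_k$, which is symmetric with norm at most $\delta$. Set $\Sigma_{j,k}:=I+\mathcal O_k$. This stream can be fixed in advance because the method is deterministic.

By induction, $\mathbb Ee_k=P_k(z)$, and the mean gradient is $zP_k(z)$. Thus $\mathcal R_T\ge|P_T(z)|^2$.

*(iii)* Here $P_T(z)=\prod_k(1-\eta_kz)$. Apply Lemma E.1 to $\mathbb EP_T$. Since

$$
(\operatorname{Im}z)^2\le\delta^2p^2-(\operatorname{Re}z-p)^2,
$$

there is a law on $[(1-\delta)p,(1+\delta)p]$ with mean $\operatorname{Re}z$ and variance $(\operatorname{Im}z)^2$. Draw the frequencies $p_{j,k}$ independently from it, and keep $\Sigma_{j,k}=I$.

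Given the coins and the stream, the mean error is $\prod_k(1-\eta_kp_{j,k})e_0$. The relative risk, averaged over streams, is therefore at least

$$
\mathbb E\prod_k(1-\eta_kp_{j,k})^2=\mathbb E\prod_k|1-\eta_kz|^2\ge|\mathbb EP_T(z)|^2 .
$$

The supremum over streams is at least this average. ∎

### E.3 The critical batch size

*Proof of Corollary 4.* Every class contains SGD with $\eta=1/(K(Kp_{\max}+\sigma))$. By (1), one step multiplies the risk by at most

$$
1-2\eta a_k/K+\eta^2a_k(a_k+\sigma)\le1-\eta a_k/K .
$$

By (2), its decay time is $O(\kappa+d/(Bp_{\min}))$. Taking $B=1$ and using $\kappa\le1/p_{\min}$ gives $E_{\min}=O(d/p_{\min})$. Proposition 3(i) gives the matching lower bound.

Letting $B\to\infty$ gives $S_{\min}=O(\kappa)$ for every class. The remaining bounds on $S_{\min}$ are Proposition 1, Theorem 2 and Proposition 3. Dividing $E_{\min}$ by $S_{\min}$ gives the last column of the table. ∎
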